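\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\given}{\,|\,}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sz}[1]{\langle #1\rangle}

\begin{document}
\title{\bf What Many Locations Reveal about the Extremal Dependence Class
of a Transformed Scale Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformed Gaussian scale mixtures are used for spatial extremes because
one parameter, $\delta$, decides between asymptotic dependence and
asymptotic independence. Hierarchical versions have been designed for
datasets with many locations. We determine what those locations contribute
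to the decision. When the margins are unknown, no test of asymptotic
independence based on $T$ replicates, at any number of locations, is more
powerful than an explicit chi-squared test with $2T-2$ degrees of freedom.
A test based on the ranks of the exceedances attains this bound as the
number of locations grows. The censored likelihood with generalized Pareto
margins behaves very differently. Its posterior becomes certain about
$\delta$, even from one replicate, for reasons unrelated to spatial
dependence: with a nugget, on a bounded region, the leading term of the log
likelihood is a sum of one-site terms. Consequently, for any continuous
process and any $\delta_1$, there are data with the tail dependence of that
process and exactly generalized Pareto margins whose posterior converges to
$\delta_1$. Even when the copula is correctly specified and asymptotically
independent, with or without a nugget, an arbitrarily small marginal error
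at a high threshold can drive the posterior to asymptotic dependence once
enough locations are used. Both failures can persist under unlimited
replication.
\end{abstract}

\section{Introduction}

The risk posed by a spatial hazard depends on whether its worst episodes
remain widespread or shrink as they intensify. These two regimes,
asymptotic dependence and asymptotic independence, lead to very different
extrapolations. Choosing between them is a basic task in the analysis of
spatial extremes.

\citet{hw} reduced the choice to inference on a single parameter $\delta$
of a transformed Gaussian scale mixture. \citet{zsw} added a nugget and
generalized Pareto margins, obtaining a hierarchical model that can be
fitted at many sites. They proved that the nugget preserves the dependence
class, and gave simulation evidence that the fit recovers the tail
dependence of mis-specified processes. Work on reaching still more sites
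continues \citep{ck,szs}. Whether additional sites make the choice of class
more reliable has not, to our knowledge, been established.

We answer this question in two parts. First, we find exactly how much can
be learned when the margins are unknown. There is a bound on power that
holds for every design and depends only on $\delta$ and the number of
replicates. It is attained in the limit of many sites, without knowledge of
the margins, the nugget variance or the covariance parameters. On an
expanding region the optimal test simply counts how many of the largest
observations fall in each replicate.

Second, we show that the likelihood with generalized Pareto margins
eventually disregards this information. The parameter $\delta$ enters that
likelihood twice, through the law of the random scale and through the
marginal transformation. The first role contributes one term per replicate,
and the second contributes one term per observation. With many sites the
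second role prevails, and $\delta$ is fitted as an extra marginal shape
parameter. The posterior can then converge to the wrong class when the
margins are exactly right, and also when the copula is exactly right. In
the latter case the margins need only differ from the generalized Pareto
form by the sort of lower-order term that threshold methods routinely
neglect.

Section~\ref{sec:model} reviews the model and related work.
Section~\ref{sec:info} gives the power bound and the tests that attain it.
Section~\ref{sec:bayes} studies the posterior distribution, and
Section~\ref{sec:data} evaluates the results at the scale of a published
analysis. Section~\ref{sec:disc} discusses their scope. All proofs are in
Appendix~\ref{app}.

\section{Scale Mixtures for Spatial Extremes}\label{sec:model}

\subsection{Construction}

Let $s_1,s_2,\ldots$ be distinct points of $\RR^d$, of which the first $D$
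are observed. For independent replicates $t=1,\ldots,T$, define
\begin{equation}\label{eq:model}
X_t(s_i)=X_t^*(s_i)+\tau\epsilon_{ti},\qquad
X_t^*(s)=R_t\,g\{Z_t(s)\},\qquad g=1/(1-\Phi).
\end{equation}
Here $\P(R_t>r)=r^{-\alpha}$ for $r\ge1$, with $\alpha=(1-\delta)/\delta$,
and the $\epsilon_{ti}$ are standard normal. The field $Z_t$ is a centered,
unit-variance Mat\'ern Gaussian process, with spectral density proportional
to $(\rho^{-2}+|\omega|^2)^{-\nu-d/2}$. All components are independent. The
case $\tau=0$ is the model of \citet{hw}, and $\tau>0$ is that of
\citet{zsw}.

For a process with continuous marginal distribution function $F$, the tail
dependence coefficient is
\[
\chi(s,s')=\lim_{v\to1}\P[F\{X(s)\}>v\given F\{X(s')\}>v].
\]
Those two papers show that \eqref{eq:model} is asymptotically dependent
($\chi>0$) if $\delta>1/2$, and asymptotically independent ($\chi=0$) if
$\delta\le1/2$.

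Write $F_{\alpha,\tau}$, $\bar F_{\alpha,\tau}$ and $f_{\alpha,\tau}$ for
the marginal distribution function, survival function and density of $X$.
For $x\ge1$,
\begin{equation}\label{eq:margin}
\bar F_{\alpha,0}(x)=\frac{\alpha x^{-1}-x^{-\alpha}}{\alpha-1},\qquad
f_{\alpha,0}(x)=\frac{\alpha(x^{-2}-x^{-\alpha-1})}{\alpha-1},
\end{equation}
interpreted by continuity at $\alpha=1$.

\subsection{Margins and the Censored Likelihood}\label{sec:lik}

Fix a threshold $u$ and a censoring probability $p\in(0,1)$, and put
$\theta=(\alpha,\tau,\sigma,\xi,\rho,\nu)$. The hierarchical model maps an
observation $y\ge u$ to the latent scale by
\begin{equation}\label{eq:psi}
\psi_\theta(y)=\bar F_{\alpha,\tau}^{-1}
\big[(1-p)\{1+\xi(y-u)/\sigma\}^{-1/\xi}\big].
\end{equation}
Let $x_\theta=\psi_\theta(u)$, and let $H_\theta$ be the inverse of
$\psi_\theta$, extended to a continuous strictly increasing function on
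$\RR$. The model is $Y=H_\theta(X)$, with values below $u$ recorded only as
censored. We denote that outcome by $\partial$, an isolated point of the
sample space $\mathcal Y=\{\partial\}\cup[u,\infty)$.

The law of one censored replicate at $D$ sites is $P_{\theta,D}$. Its
density is $p_{\theta,D}$, and the log likelihood of $T$ replicates is
$\ell_D(\theta)$. When $\tau>0$,
\begin{equation}\label{eq:lik}
p_{\theta,D}(y)=\E\prod_{i=1}^D\varphi_\theta\{y_i\given X^*(s_i)\},\qquad
\varphi_\theta(y\given x)=
\begin{cases}
\Phi\{(x_\theta-x)/\tau\},&y=\partial,\\
\tau^{-1}\psi_\theta'(y)\,\phi[\{\psi_\theta(y)-x\}/\tau],&y\ge u.
\end{cases}
\end{equation}
The prior $\Pi$ is arbitrary, except that its support $\Theta$ is compact
and all coordinates are positive on $\Theta$. For the model without a
nugget, $\tau=0$ throughout $\Theta$ instead.

\subsection{Earlier Work}

Classical tests of the dependence class use a fixed pair of variables and
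let $T$ grow \citep{lt,ddfh}. The tail behavior of random scale
constructions is well understood \citep{eow,dgo}. It is also known that a
common random factor makes a field non-ergodic, so that the law of the
factor cannot be learned from one realization \citep{gz}; \citet{hot}
remark that their estimator is not consistent under infill sampling.
Section~\ref{sec:info} turns this qualitative fact into an attained bound
with unknown margins and censoring. Section~\ref{sec:bayes} shows that the
posterior concentrates nevertheless.

For Gaussian fields, infill likelihoods are governed by local behavior
\citep{stein,zhang}, including the nugget \citep{tzb}. In fixed dimension,
wrong margins are known to bias copula estimates \citep{kss}. The effect
found here is more severe, since the bias need not shrink with the marginal
error. Our proofs borrow the posterior arguments of \citet{schwartz} and
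\citet{berk}, Gaussian sieves in the manner of \citet{vv}, and the
quadratic variations of \citet{il}.

\section{Information in Many Locations}\label{sec:info}

\subsection{A Bound for Every Design}

Let $\mathcal P$ be the class of laws of $Y=H(X)$, where $X$ follows
\eqref{eq:model} with any $\alpha,\rho,\nu>0$ and $\tau\ge0$, and
$H:\RR\to\RR$ is any continuous strictly increasing function. For $T\ge2$
and a level $a\in(0,1)$, let $w_a$ be the upper $a$-quantile of the
$\chi^2_{2T-2}$ distribution, and put
\[
\beta_T(\alpha)=\P(\chi^2_{2T-2}>\alpha w_a).
\]
The procedures in the next theorem may use all of the uncensored data.

\begin{theorem}\label{thm:bound}
For any number and arrangement of sites:
\begin{enumerate}
\item If a test rejects with probability at most $a$ under every member of
$\mathcal P$ with $\delta\le1/2$, its power is at most $\beta_T(\alpha)$
under every member with $\delta>1/2$. The same holds for sequences of
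tests, with each probability replaced by its upper limit as $D\to\infty$.
\item Two members of $\mathcal P$ that share $H,\tau,\rho,\nu$ and have
parameters $\delta$ and $\delta'$ are at total variation distance at most
\begin{equation}\label{eq:tv}
\sqrt T\,|\delta-\delta'|/(\delta+\delta'-2\delta\delta').
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 remains true if $\rho$ and $\nu$ are known, and if it is known
whether a nugget is present. Both parts remain true if $H$ varies between
sites.

\subsection{Attaining the Bound}

The bound comes from revealing $R_1,\ldots,R_T$ up to a common factor. Many
locations reveal exactly this much, despite the censoring and the unknown
transformation.

\begin{theorem}\label{thm:attain}
Fix $T\ge2$ and a threshold $u$ in the range of $H$. Suppose that either
\begin{enumerate}
\item[(a)] the sequence of sites is unbounded; or
\item[(b)] it is dense in a ball, $\tau>0$, and an upper bound on $\nu$ is
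known.
\end{enumerate}
There are positive statistics $\hat A_1,\ldots,\hat A_T$, using only which
observations exceed $u$ and the ranks of those observations, such that
\[
\hat A_t/\hat A_1\to R_t/R_1\qquad(D\to\infty)
\]
in probability, conditionally on any values of $R_1,\ldots,R_T$. Hence
\[
S_D=2\sum_{t=1}^T\log\big(\hat A_t/\min_j\hat A_j\big)
\]
converges in distribution to $\chi^2_{2T-2}/\alpha$. The test that rejects
when $S_D>w_a$ has asymptotic level $a$, and asymptotic power
$\beta_T(\alpha)$ at every alternative.
\end{theorem}

This test is therefore asymptotically uniformly most powerful for each
fixed $T$. Inverting the pivot $\alpha S_D$ gives a 95\% interval for
$\delta$ whose length, for large $T$, is about
$3.92\,\delta(1-\delta)/\sqrt T$.

In case (a), take $n$ sites separated by at least a fixed distance, and
pool the $nT$ observations. Then $\hat A_t$ is the number of the
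$\lfloor\sqrt n\rfloor$ largest values that belong to replicate $t$, or one
if there are none. In case (b), the scale is read from the way the
roughness of $X_t^*$ changes with its level. Neither construction uses the
Pareto law of $R_t$. Any continuous scale-invariant statistic of
$R_1,\ldots,R_T$, such as Hill's estimator, is thus available in the limit.

\section{Bayesian Inference with Many Locations}\label{sec:bayes}

We now study the model of Section~\ref{sec:lik}. The results concern the
exact posterior distribution and do not involve any sampling algorithm.

\subsection{The Leading Term of the Likelihood}

For a distribution $Q$ on $\mathcal Y$, define
\[
M(Q,\theta)=\max_{x\ge1}\int\log\varphi_\theta(y\given x)\,Q(dy).
\]
This measures how well the observation layer alone can fit $Q$, when the
latent value is chosen freely.

\begin{theorem}\label{thm:lead}
Let the sites lie in a closed cube $\cS$, let $\tau>0$ on $\Theta$, and fix
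$T$. Suppose that the censored observations $Y_t(s_i)$ are independent with
laws $Q_{t,s_i}$, where $s\mapsto Q_{t,s}$ is weakly continuous on $\cS$
and each moment of $Q_{t,s}$ is bounded in $s$. Then, almost surely,
\begin{equation}\label{eq:lead}
\sup_{\theta\in\Theta}\Big|\ell_D(\theta)
-\sum_{t=1}^T\sum_{i=1}^DM(Q_{t,s_i},\theta)\Big|=o(D).
\end{equation}
\end{theorem}

By conditioning, the theorem applies to noisy observations of any
continuous random field. The sum in \eqref{eq:lead} is unchanged if the
local laws are shuffled among sites and replicates. It does not involve the
covariance function, and it involves $\delta$ only through the marginal
transformation \eqref{eq:psi}.

\subsection{Correct Margins, Arbitrary Dependence}

Let $U_t$ be any process on $\cS$ with uniform margins and continuous paths
in $(0,1)$. Choose $\theta_1\in\Theta$, with components
$\alpha_1,\tau_1,\ldots,\nu_1$ and $\delta_1=1/(1+\alpha_1)$, and generate
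\begin{equation}\label{eq:any}
Y_t(s_i)=H_{\theta_1}\big[F_{\alpha_1,0}^{-1}\{U_t(s_i)\}
+\tau_1\epsilon_{ti}\big],
\end{equation}
with noise independent of the $U_t$. Each observation exceeds $u$ with
probability $1-p$, and its excess is exactly generalized Pareto. For
$\varepsilon>0$, put
$B_\varepsilon=\{\theta\in\Theta:|\delta-\delta_1|\ge\varepsilon\}$.

\begin{theorem}\label{thm:blind}
Let the sites lie in $\cS$ and let $\tau>0$ on $\Theta$. The data
\eqref{eq:any} have the same coefficients $\chi(s_i,s_j)$ as $U_t$,
whenever the latter exist. For every $\varepsilon>0$:
\begin{enumerate}
\item For each fixed $T\ge1$, almost surely,
$\Pi(B_\varepsilon\given\mathrm{data})\to0$ exponentially fast as
$D\to\infty$.
\item Suppose also that the $U_t$ are independent copies of $U$, that the
first $D$ sites are at least $cD^{-1/d}$ apart for a constant $c>0$, and
that $\nu_1<1$ and $\E\|\Phi^{-1}(U)\|^2_{C^{\nu_1}(\cS)}<\infty$. Then
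there is a $D_0$ such that, for every $D\ge D_0$, almost surely,
$\Pi(B_\varepsilon\given\mathrm{data})\to0$ exponentially fast as
$T\to\infty$.
\end{enumerate}
\end{theorem}

Here $C^{\nu_1}$ denotes the H\"older norm. Successively refined dyadic
grids satisfy the condition on the sites.

If $U_t$ has the copula of the model, part 1 says that $\delta$ is
consistently estimated from a single replicate. However, the limit is the
same for every other $U_t$. A Gaussian copula is declared asymptotically
dependent if $\delta_1>1/2$. A field that is constant in space, for which
$\chi=1$, is declared asymptotically independent if $\delta_1<1/2$. The
verdict is set by the distribution of the measurement error on the scale of
the observations, however small $\tau_1$ may be.

\subsection{Correct Dependence, Nearly Correct Margins}

The preceding failure might be blamed on a wrong copula, on the nugget, or
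on infill sampling. None of these is necessary. Choose $\theta_1\in\Theta$,
$\delta_0\in(0,1)$ and $\lambda\ge1$, and generate
\begin{equation}\label{eq:wrong}
Y_t(s_i)=H_{\theta_1}\big[\lambda R_t\,g\{Z_t(s_i)\}
+\tau_1\epsilon_{ti}\big],
\end{equation}
where $R_t$ has index $\alpha_0=(1-\delta_0)/\delta_0$ and $Z_t$ has
parameters $(\rho_1,\nu_1)$. These data have exactly the copula of
\eqref{eq:model}, with dependence parameter $\delta_0$ and nugget
$\tau_1/\lambda$. If $\delta_0<\delta_1$, monotonicity and continuity give
a unique $\lambda=\lambda_p>1$ for which $\P(Y\le u)=p$.

\begin{proposition}\label{prop:gpd}
Take $\lambda=1$, or take $\delta_0<\delta_1$ and $\lambda=\lambda_p$. Let
$h$ be the marginal hazard rate of \eqref{eq:wrong}, and put
$\kappa=\min(\alpha_0,1)/\min(\alpha_1,1)$. As $p\to1$,
\[
\sup_{y>u}\Big|\frac{h(y)}{\kappa/\{\sigma_1+\xi_1(y-u)\}}-1\Big|\to0.
\]
If neither index equals one, the supremum is $O\{(1-p)^b\}$, where
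$b=\min(1,|\alpha_0-1|,|\alpha_1-1|)$.
\end{proposition}

The denominator is the generalized Pareto hazard rate with parameters
$(\sigma_1/\kappa,\xi_1/\kappa)$. At a high threshold the marginal model is
thus accurate in relative terms over the whole tail.

\begin{theorem}\label{thm:wrong}
Fix $p$, let $\delta_0<\delta_1$, and let the data follow \eqref{eq:wrong}
with $\lambda=\lambda_p$. In the model with a nugget, let the sequence of
sites be arbitrary. In the model without one, let it be unbounded or dense
in a ball. For every $\varepsilon>0$ there is a $D_0$ such that, for every
$D\ge D_0$, almost surely,
\[
\Pi(|\delta-\delta_1|\ge\varepsilon\given\mathrm{data})\to0
\]
exponentially fast as $T\to\infty$.
\end{theorem}

In particular, take $\delta_0<1/2<\delta_1$. The data are asymptotically
independent, the prior may support their exact copula, and their margins
are as close to the assumed form as one wishes. Yet with enough sites the
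posterior probability of asymptotic dependence tends to one. The test of
Theorem~\ref{thm:attain} is unaffected by the marginal error.

\section{Implications for Data Analysis}\label{sec:data}

\citet{zsw} analyzed ten-day maxima of a fire weather index over 42
springs, so that $T\le420$. They used a 98\% threshold and reported the
95\% credible interval $(0.528,0.531)$ for $\delta$. At $T=420$ and
$\delta=0.53$, the limiting interval of Section~\ref{sec:info} has length
about $0.048$, roughly sixteen times as large.

Theorem~\ref{thm:bound} gives a finite-sample comparison. Consider an
interval procedure with 95\% coverage at both $\delta=0.530$ and
$\delta'=0.534$, for a common transformation $H$. An interval shorter than
$0.004$ must omit one of these values. Its probability is therefore at most
$0.1$ plus the bound \eqref{eq:tv}, which totals less than $0.27$ for any
number of sites. Proposition~\ref{prop:gpd}, with $\lambda=1$, shows that
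this comparison only requires coverage for nearly generalized Pareto
margins with an unknown exceedance probability.

The marginal error in Theorem~\ref{thm:wrong} is already very small at this
threshold. Take $\tau_1=0$, $p=0.98$, $\delta_0=0.47$ and $\delta_1=0.53$.
By \eqref{eq:margin}, the hazard ratio in Proposition~\ref{prop:gpd}, at
the latent value $x_{\theta_1}e^v$, is
\[
\frac{m\{qe^{-(\alpha_0-1)v}\}}{m\{qe^{-(1-\alpha_1)v}\}},\qquad
m(z)=\frac{1-z}{1-\alpha_1z},\qquad
q=x_{\theta_1}^{\alpha_1-1}\approx0.495.
\]
Numerically, it lies between $1$ and $1.0041$ for $v\ge0$. A hazard rate
within about $0.2\%$ of a generalized Pareto hazard rate is thus enough to
reverse the limiting verdict. We do not claim that this mechanism produced
the published interval, since the 88 sites used there may be far fewer than
$D_0$.

\section{Discussion}\label{sec:disc}

Many locations reduce the choice of dependence class to a univariate
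problem about $T$ random scales, and with unknown margins they can do no
more. A likelihood that reports greater precision obtains it from the
marginal model. The generalized Pareto distribution is only a limiting
approximation, and errors of the size it leaves are enough to decide the
class. This argues for keeping $\delta$ out of the marginal transformation,
for example through the rank likelihood of \citet{hoff}.

The results have limits. We have not quantified $D_0$, which can be
expected to be large when the marginal error or the nugget is small. The
posterior theorems assume a compactly supported prior with $\xi>0$; the
priors of \citet{zsw} are covered only after truncation. The optimal tests
have pointwise asymptotic level, and the construction for bounded regions
converges too slowly for practical use. We do not claim that the bound is
attained on a bounded region without a nugget, where some replicates have
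no exceedances at all. Finally, models with a spatially varying random
scale need a separate analysis, because one replicate then contains several
realizations of the scale.

\appendix
\section{Technical appendix}\label{app}

\subsection{Preliminary results}

The constants $c,C>0$ may change from line to line. Write $Z_i=Z(s_i)$, and
let $\Sigma$ be the correlation matrix of $Z_1,\ldots,Z_D$. Let
$\mathcal W^m$ be the $L^2$ Sobolev space of order $m$ on $\RR^d$. We use
the following standard facts.

\begin{enumerate}
\item[(F1)] For $m>d/2$, the unit ball of $\mathcal W^m$, restricted to a
cube, is covered by $\exp(C\eta^{-d/m})$ sup-norm balls of radius $\eta$
\citep{et}.
\item[(F2)] The reproducing kernel Hilbert space of $Z$ is
$\mathcal W^{\nu+d/2}$, with an equivalent norm. The least squared norm of
a function taking values $z$ at the sites is $z^\top\Sigma^{-1}z$. The
paths of $Z$ are locally H\"older of every order below $\nu$, and its law
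has full support in $C(\cS)$ \citep{stein,vv}.
\item[(F3)] Functions of $Z_i$ and of $Z_j$ have correlation at most
$|\Sigma_{ij}|$ in absolute value \citep{geb}.
\item[(F4)] By the Gaussian shift formula and the inequality of
\citet{sidak},
\[
\P(\max_i|Z_i-z_i|\le\eta)\ge
\exp(-z^\top\Sigma^{-1}z/2)\,\P(|Z_1|\le\eta)^D.
\]
\item[(F5)] $\KL(Q,P)=\sup_b\{\E_Qb-\log\E_Pe^b\}$ over bounded measurable
functions $b$ \citep{de}. Along increasing $\sigma$-fields, the divergence
increases to its value on the $\sigma$-field they generate.
\end{enumerate}

Put $\sz y=2+y-u$ and $\sz\partial=2$. By \eqref{eq:margin} and Gaussian
convolution, uniformly for $\theta\in\Theta$ and $x\ge x_\theta$, the
function $\bar F_{\alpha,\tau}(x)$ lies between constant multiples of two
negative powers of $2+|x|$, and
$c(2+|x|)^{-2}\le f_{\alpha,\tau}(x)\le C$. Since $\xi$ is bounded away
from zero, \eqref{eq:psi} gives
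\begin{equation}\label{eq:poly}
|\psi_\theta(y)|+\psi_\theta'(y)+1/\psi_\theta'(y)\le\sz y^C,\qquad
\sz{H_\theta(x)}\le(2+|x|)^C.
\end{equation}

The first lemma shows that the marginal transformation determines $\delta$.

\begin{lemma}\label{lem:id}
Suppose that $\psi_\theta=\kappa\psi_{\theta_1}+b$ for all large $y$. If
$\tau,\tau_1>0$ and $\kappa=\tau/\tau_1$, or if $\tau=\tau_1=b=0$, then
$\alpha=\alpha_1$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $\bar F_{\alpha,\tau}\{\psi_\theta(y)\}^{-\xi}$ is an
increasing affine function of $y$. So there are constants $A>0$ and $A'$
such that, for large $x$,
\begin{equation}\label{eq:id}
\bar F_{\alpha,\tau}(\kappa x+b)^{-\xi}
=A\,\bar F_{\alpha_1,\tau_1}(x)^{-\xi_1}+A'.
\end{equation}

Suppose first that $\tau,\tau_1>0$. Both sides are real analytic on $\RR$,
so \eqref{eq:id} holds everywhere. Let $m(v)=\tau f_{\alpha,0}(1+\tau v)$
be the density of $(X^*-1)/\tau$. Then
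\[
\tau f_{\alpha,\tau}(1-\tau z)=\phi(z)\mathcal L(z),\qquad
\mathcal L(z)=\int_0^\infty e^{-zv}e^{-v^2/2}m(v)\,dv.
\]
As $m(v)\sim\alpha\tau^2v$ at zero, $\mathcal L(z)\sim\alpha\tau^2z^{-2}$
as $z\to\infty$. Define $m_1$ and $\mathcal L_1$ likewise from $\theta_1$.
Differentiate \eqref{eq:id} and set $x=1-\tau_1z$, so that
$\kappa x+b=1-\tau(z+z_0)$ for a constant $z_0$. Both survival functions
are $1-O(e^{-z^2/4})$. Hence, for some $A''>0$,
\[
\phi(z+z_0)\mathcal L(z+z_0)
=A''\phi(z)\mathcal L_1(z)\{1+O(e^{-z^2/4})\}.
\]
This forces $z_0=0$, and then
$\mathcal L-A''\mathcal L_1=O(e^{-z^2/4})$.

The function $m-A''m_1$ is analytic at zero. If its Taylor series had a
first nonzero term of degree $j$, then $\mathcal L-A''\mathcal L_1$ would
be of exact order $z^{-j-1}$. So $m=A''m_1$, and $A''=1$ because both are
densities. Formula \eqref{eq:margin} continues $m$ analytically to
$(-1/\tau,\infty)$, and the continuation is unbounded at $-1/\tau$. Thus
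$\tau=\tau_1$, and the slopes at zero give $\alpha=\alpha_1$.

Now let $\tau=\tau_1=b=0$. The formula for $\bar F_{\alpha,0}$ is analytic
on $(0,\infty)$. It has one critical point, at $1$, and one zero, at
$z_\alpha=\exp\{-\log\alpha/(\alpha-1)\}<1$. Identity \eqref{eq:id}
continues to $x>\max(z_\alpha/\kappa,z_{\alpha_1})$. One side is unbounded
at this endpoint, so both are, and $z_\alpha=\kappa z_{\alpha_1}$. Matching
the critical points gives $\kappa=1$. Finally, $z_\alpha$ is strictly
increasing in $\alpha$.
\end{proof}

The next lemma adapts the argument of \citet{il} to functions of $Z$.
Restrict $Z$ to a line segment, identified with $[0,1]$. Fix an integer
$k\ge\nu+2$, let $\Delta$ be the forward difference with step $1/n$, and
put
\[
V_n(f;v)=\sum_{0\le j\le vn-k}\{\Delta^kf(j/n)\}^2,\qquad0\le v\le1.
\]

\begin{lemma}\label{lem:qv}
There is a constant $c_0>0$ such that, almost surely,
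\[
\sup_v|n^{2\nu-1}V_n(Z;v)-c_0v|=O(n^{-1/3}),\qquad
n^{2\nu-1}V_n(\zeta\circ Z;v)\to c_0\int_0^v\zeta'\{Z(s)\}^2\,ds.
\]
The convergence is uniform in $v$, and over any family of functions $\zeta$
that is bounded in $C^k$ on a neighborhood of the range of $Z$.
\end{lemma}

\begin{proof}
For some $\kappa_0>0$, the stationary sequence $n^\nu\Delta^kZ(j/n)$ has
spectral density
\[
C|2\sin(\omega/2)|^{2k}\sum_{l\in\mathbb Z}
\{\kappa_0^2/n^2+(\omega+2\pi l)^2\}^{-\nu-1/2},\qquad|\omega|\le\pi.
\]
This is uniformly bounded and converges uniformly at rate $n^{-2}$. So the
variance is $c_0+O(n^{-2})$, and each partial sum of squares is a
combination, with bounded weights, of at most $n$ independent $\chi_1^2$
variables. By Bernstein's inequality it differs from its mean by more than
$n^{2/3}$ with probability at most $2\exp(-cn^{1/3})$. A union bound and
the Borel--Cantelli lemma prove the first claim.

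Take a non-integer $\nu'<\nu$ with $\nu'+\min(1,\nu')>\nu$. Let $P$ be the
Taylor polynomial of $Z$ at $s$, of degree $\lfloor\nu'\rfloor$. Then
\[
\zeta\{Z(s+x)\}=\zeta\{P(x)\}+\zeta'\{Z(s)\}\{Z(s+x)-P(x)\}
+O(|x|^{\nu'+\min(1,\nu')}).
\]
Since $\Delta^kP=0$ and $\Delta^k(\zeta\circ P)=O(n^{-k})$, it follows that
$\Delta^k(\zeta\circ Z)=\zeta'(Z)\Delta^kZ+o(n^{-\nu})$ uniformly. The
weights $\zeta'(Z)^2$ are equicontinuous, so the second claim follows from
the first.
\end{proof}

The last lemma is a version of the theorems of \citet{schwartz} and
\citet{berk} for the present likelihood.

\begin{lemma}\label{lem:post}
Fix $D$. Let the replicates be independent with law $Q$ on $\mathcal Y^D$,
where $\E_Q\log\sz{Y_i}<\infty$ for each $i$. Suppose that
$\KL(Q,P^\circ)<\infty$ for a law $P^\circ$ with density
$p^\circ\le\prod_i\sz{y_i}^C$. Then $K(\theta)=\KL(Q,P_{\theta,D})$ is
finite and continuous. If $B\subset\Theta$ is closed and
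$\min_BK>\min_\Theta K$, then $\Pi(B\given\mathrm{data})\to0$ exponentially
fast as $T\to\infty$, almost surely.
\end{lemma}

\begin{proof}
Given $R=r$, the vector $X^*$ has density
\[
|\Sigma|^{-1/2}\exp\{-z^\top(\Sigma^{-1}-I)z/2\}\prod_irx_i^{-2},
\qquad z_i=g^{-1}(x_i/r),\quad x_i>r.
\]
Fix $r_0>1$. If $r\le(1+r_0)/2$ and $x_i\ge r_0$, then
$z_i^2\le C+2\log x_i$. So $X^*$ has density at least $c\prod_ix_i^{-C}$ on
$[r_0,\infty)^D$. If $\tau=0$, choose $r_0<\min_\Theta x_\theta$. If
$\tau>0$, convolution gives $X$ a density of at least
$c\prod_i(2+|x_i|)^{-C}$ whenever all $x_i\ge x_\theta-1$. Integrating the
censored coordinates and using \eqref{eq:poly}, we obtain
$p_{\theta,D}(y)\ge\prod_i\sz{y_i}^{-C}$ on $\Theta$.

By Fatou's lemma, $p_{\theta,D}(y)$ is lower semicontinuous in $\theta$.
Hence $P_{\theta,D}$ is continuous in total variation, by Scheff\'e's
argument, and $K$ is lower semicontinuous by (F5). Also
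\[
K(\theta)=\KL(Q,P^\circ)+\E_Q\log(p^\circ/p_{\theta,D}).
\]
The integrand is upper semicontinuous and at most $C\sum_i\log\sz{Y_i}$. So
$K$ is finite and upper semicontinuous.

Choose $\min_\Theta K<k_1<k_2<\min_BK$, and let $L_T(\theta)$ be the
likelihood ratio of $P_{\theta,D}$ to $Q$ for $T$ replicates. The open set
$\{K<k_1\}$ has positive prior mass. Jensen's inequality on this set and
the strong law give $\int L_T\,d\Pi\ge e^{-k_1T}$ eventually.

By (F5) and compactness there are finitely many bounded functions $b_j$
with $\E_Qb_j>k_2$, such that each $\theta\in B$ satisfies
$\E_\theta e^{b_j}<1$ for some $j$. Let $G_T$ be the event that
$\sum_tb_j(Y_t)\ge k_2T$ for all $j$. It occurs eventually under $Q$, and
has probability at most $e^{-k_2T}$ under every $\theta\in B$. Thus
$\E_Q(1_{G_T}\int_BL_T\,d\Pi)\le e^{-k_2T}$. Markov's inequality and the
Borel--Cantelli lemma give $\int_BL_T\,d\Pi\le T^2e^{-k_2T}$ eventually.
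\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

1) Fix an alternative $(\alpha,\tau,\rho,\nu,H)$ with $\alpha<1$. Its data
are
\[
H[e^{E_t}g\{Z_t(s_i)\}+\tau\epsilon_{ti}],
\]
where the $E_t$ are exponential with rate $\alpha$. If instead the
variables $E_t-m$ are standard exponential, for some $m\ge0$, the same
formula defines a member of $\mathcal P$. It has $\delta=1/2$, nugget
$\tau e^{-m}$ and transformation $x\mapsto H(e^mx)$. The law of the data
given $E_1,\ldots,E_T$ is the same in all these cases, so any test induces
a randomized test based on the $E_t$.

We construct a least favorable mixture, in the sense of
\citet[Section~3.8]{lr}. Let $m=0$ with probability $\alpha$, and otherwise
let $m$ be exponential with rate $T\alpha$. Under this mixture of nulls,
$\min_tE_t$ has Laplace transform
\[
\frac{T}{T+z}\Big\{\alpha+(1-\alpha)\frac{T\alpha}{T\alpha+z}\Big\}
=\frac{T\alpha}{T\alpha+z},
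\]
as it does under the alternative. In both cases the minimum, its uniformly
distributed index, and the $T-1$ excesses over it are independent. The
excesses are exponential, with rate $1$ under the mixture and rate $\alpha$
under the alternative. The likelihood ratio is therefore
\[
\alpha^{T-1}e^{(1-\alpha)S/2},\qquad S=2\sum_t(E_t-\min_jE_j).
\]
The Neyman--Pearson lemma bounds the power by
$\P_\alpha(S>w_a)=\beta_T(\alpha)$. For a sequence of tests, Fatou's lemma
shows that the upper limit of the size under the mixture is at most $a$,
and the bound is continuous in $a$.

2) The distance is at most that between the two laws of
$(E_1,\ldots,E_T)$. Their squared Hellinger affinity is $(1-x^2)^T$, where
\[
x=\frac{|\alpha-\alpha'|}{\alpha+\alpha'}
=\frac{|\delta-\delta'|}{\delta+\delta'-2\delta\delta'}.
\]
So the distance is at most $\{1-(1-x^2)^T\}^{1/2}\le\sqrt T\,x$. \qed

\subsection{Proof of Theorem~\ref{thm:attain}}

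Condition on $R_t=r_t$. It suffices to prove convergence of the ratios,
since $S_D$ then converges to the statistic $S$ of the previous proof.

(a) Fix an infinite subsequence of sites at mutual distance at least one,
and let $n$ be the number of them observed. Let $N_t(x)$ count those with
$X_t(s_i)>x$. As $x\to\infty$, $\E N_t(x)\sim nr_t/x$. Mat\'ern
correlations decay exponentially, so their row sums on this subsequence are
bounded. By (F3),
\begin{equation}\label{eq:var}
\operatorname{var}N_t(x)\le C\,\E N_t(x).
\end{equation}
Put $x_\pm=\sqrt n\sum_jr_j/(1\pm\eta)$. Chebyshev's inequality gives
$N_t(x_\pm)/\sqrt n\to(1\pm\eta)r_t/\sum_jr_j$ in probability. With
probability tending to one, the $\lfloor\sqrt n\rfloor$ largest pooled
values therefore include all values above $x_-$ and none below $x_+$. In
particular, they are uncensored. Since $\eta$ is arbitrary,
$\hat A_t/\sqrt n\to r_t/\sum_jr_j$.

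(b) We treat one replicate and estimate $A=r_t/\tau$. Given $Z$, the
exceedance probability at $s$ is $\Phi\{G(s)\}$, where
\[
G=A\,g(Z)-b,\qquad b=H^{-1}(u)/\tau.
\]
Fix a segment inside the ball. For each $m\ge3$, put
$n=\lfloor\log m\rfloor$ and select $m$ sites within distance $1/m$ of each
point $j/n$ of the segment. Use the largest $m$ whose sites have all been
observed. Let $\hat G_j$ be $\Phi^{-1}$ of the proportion of exceedances
near $j/n$. Hoeffding's inequality and H\"older continuity give
$\max_j|\hat G_j-G(j/n)|=O(m^{-c})$ almost surely. This is smaller than
every power of $1/n$.

For $A'>0$ and $b'>A'-\min_j\hat G_j$, define
$Z'(j/n)=g^{-1}\{(\hat G_j+b')/A'\}$ and
\[
d_n(A',b')=\sup_v\Big|\frac{V_n(Z';v)}{V_n(Z';1)}-v\Big|,\qquad
J_n(A',b')=A'+\frac1{A'}+|b'|+\frac1{\min_j\hat G_j+b'-A'}.
\]
Choose $k$ from the upper bound on $\nu$. Let $(\hat A,\hat b)$ minimize
$d_n+J_n/\log n$ to within $1/n$, and set $\hat A=1$ if this is undefined.

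Apply Lemma~\ref{lem:qv} with $\zeta(z)=g^{-1}[\{Ag(z)-b+b'\}/A']$.
Uniformly on compact subsets of $\Omega=\{A'>0,\ b'>A'-\min G\}$, the
function $d_n$ converges to a continuous limit. That limit vanishes only if
$\zeta'$ is constant on the range of $Z$, which is an interval of positive
length. In that case, for some $\kappa>0$ and $\kappa'$,
\[
Ag(z)-b+b'=A'g(\kappa z+\kappa')
\]
on the interval, and hence on $\RR$ by analyticity. As $z\to\infty$,
$\log g(z)=z^2/2+\log z+\frac12\log(2\pi)+o(1)$. Comparing terms gives
$\kappa=1$, $\kappa'=0$ and $A'=A$, and then $b'=b$.

At the true value, $d_n(A,b)=O(n^{-1/3})$ and $J_n(A,b)$ is bounded. Hence
$J_n(\hat A,\hat b)$ is bounded and $d_n(\hat A,\hat b)\to0$. The estimates
eventually lie in a compact subset of $\Omega$, so they converge to
$(A,b)$. \qed

\subsection{Proof of Theorem~\ref{thm:lead}}

It suffices to take $T=1$. By \eqref{eq:poly} and the moment assumption,
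$\int\log\varphi_\theta(y\given x)\,Q_s(dy)$ is continuous in
$(s,\theta,x)$. It is strictly concave in $x$, and tends to $-\infty$ as
$x\to\infty$, uniformly in $(s,\theta)$. Its maximum $M(Q_s,\theta)$ and
its maximizer $x^\circ(s,\theta)\ge1$ are therefore continuous.

\emph{A uniform law of large numbers.} Let $L(\theta,s,w,y)$ be continuous
on $\Theta\times\cS\times[0,1]\times\mathcal Y$, with $|L|\le\sz y^C$. Let
$\mathcal F_D$ be deterministic classes of functions $w:\cS\to[0,1]$ that
have sup-norm $\eta$-nets of size $e^{o(D)}$ for each $\eta>0$. Write
$L_i=L\{\theta,s_i,w(s_i),Y_i\}$. Then, almost surely,
\begin{equation}\label{eq:ulln}
\sup_{\theta\in\Theta,\,w\in\mathcal F_D}
\Big|\sum_{i=1}^D(L_i-\E L_i)\Big|=o(D).
\end{equation}
Indeed, by the strong law, the terms with $\sz{Y_i}>y_0$ and their means
contribute an arbitrarily small multiple of $D$ if $y_0$ is large. On the
remaining compact set, $L$ is bounded and uniformly continuous. We may
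therefore pass to nets for $\Theta$ and $\mathcal F_D$. Hoeffding's
inequality, a union bound over $e^{o(D)}$ points and the Borel--Cantelli
lemma then give \eqref{eq:ulln}.

\emph{Upper bound.} We have
$\log\varphi_\theta(y\given x)\le C\log\sz y$. So the product in
\eqref{eq:lik} is eventually at most $e^{C_1D}$, for all parameters and
latent values. For $K\ge6$,
\[
\P(Z^\top\Sigma^{-1}Z>KD)=\P(\chi^2_D>KD)\le e^{-KD/4}.
\]
As $M$ is bounded below, this event makes a negligible contribution for
large $K$.

Let $\nu_*=\min_\Theta\nu$. The spectral densities for $\theta\in\Theta$
are all at most $C(1+|\omega|^2)^{-\nu_*-d/2}$. Outside the event above,
(F2) therefore gives $Z_i=f(s_i)$ with
$\|f\|_{\mathcal W^{\nu_*+d/2}}\le C\sqrt{KD}$. Thus $1/X^*(s_i)=w(s_i)$
for some $w$ in
\[
\mathcal F_D=\big\{\{1-\Phi(f)\}/r:\ r\ge1,\
\|f\|_{\mathcal W^{\nu_*+d/2}}\le C\sqrt{KD}\big\}.
\]
By (F1), this class has $\eta$-nets whose log size is
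$O(D^{d/(2\nu_*+d)})=o(D)$.

Apply \eqref{eq:ulln} to
$L^A=\max\{\log\varphi_\theta(y\given1/w),-A\}$, which extends continuously
to $w=0$ with value $-A$. Uniformly in $\theta$,
\[
\ell_D(\theta)\le\sum_iM^A(s_i,\theta)+o(D),\qquad
M^A(s,\theta)=\max_{0\le w\le1}\int L^A\,dQ_s.
\]
As $A\to\infty$, these integrals form a decreasing family of continuous
functions of $w\in[0,1]$. Their maxima therefore decrease to the maximum of
the limit, which is $M(Q_s,\theta)$. By Dini's theorem this convergence is
uniform in $(s,\theta)$.

\emph{Lower bound.} Fix $\eta\in(0,1)$ and put
$f_\theta=g^{-1}\{x^\circ(\cdot,\theta)+\eta\}$. For small $\eta'>0$, the
event
\[
\{R<1+\eta',\ \|Z-f_\theta\|_\infty<\eta'\}
\]
implies $\|X^*-x^\circ(\cdot,\theta)\|_\infty\le2\eta$, for every $\theta$.
Its probability is positive by (F2). The law of $Z$ in $C(\cS)$ is weakly
continuous in $(\rho,\nu)$, by Kolmogorov's tightness criterion. So this
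probability is lower semicontinuous in $\theta$, and hence bounded below on
$\Theta$. Restrict the expectation in \eqref{eq:lik} to the event, and
apply \eqref{eq:ulln} to
\[
L=\min_{|x-x^\circ(s,\theta)|\le2\eta}\log\varphi_\theta(y\given x).
\]
By \eqref{eq:poly}, its mean is at least $M(Q_s,\theta)-C\eta$. Letting
$\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

Write $x_t(s)=F_{\alpha_1,0}^{-1}\{U_t(s)\}$. Its marginal tail is
regularly varying, and
$\P(\tau_1|\epsilon|>\eta x)=o\{\bar F_{\alpha_1,0}(x)\}$. Up to this
error, the single and joint exceedance probabilities of the noisy process
at level $x$ lie between those of $x_t$ at levels $(1\pm\eta)x$. Letting
$x\to\infty$ and then $\eta\to0$ shows that $\chi$ is unchanged, as in
Proposition~3.1 of \citet{zsw}.

1) Condition on the $U_t$. Theorem~\ref{thm:lead} applies with
$Q_{t,s}=Q^{x_t(s)}$, where $Q^x$ has density
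$\varphi_{\theta_1}(\cdot\given x)$. The difference
\[
M(Q^x,\theta_1)-M(Q^x,\theta)
=\min_{x'\ge1}\KL\{\varphi_{\theta_1}(\cdot\given x),
\varphi_\theta(\cdot\given x')\}
\]
is continuous. If it vanishes, equality of the two survival functions gives
\[
\{\psi_\theta(y)-x'\}/\tau=\{\psi_{\theta_1}(y)-x\}/\tau_1,\qquad y>u,
\]
and Lemma~\ref{lem:id} gives $\delta=\delta_1$. The values $x_t(s)$ lie in
a compact interval. Uniformly on that interval, the difference is at least
some $3c>0$ on $B_\varepsilon$, and at most $c$ on a neighborhood $N$ of
$\theta_1$. By \eqref{eq:lead}, eventually
\begin{equation}\label{eq:gap}
\sup_{B_\varepsilon}\ell_D\le\inf_N\ell_D-cD.
\end{equation}
The posterior mass of $B_\varepsilon$ is then at most $e^{-cD}/\Pi(N)$.

2) Let $Q_D$ be the law of one censored replicate, and put
$K_D(\theta)=\KL(Q_D,P_{\theta,D})$. By \eqref{eq:gap} with $T=1$, there is
a deterministic $c>0$ such that the event
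$\{\sup_{B_\varepsilon}p_{\theta,D}\le e^{-cD}p_{\theta_1,D}\}$ has
$Q_D$-probability at least $1/2$ for large $D$. Its probability under any
$\theta\in B_\varepsilon$ is at most $e^{-cD}$. Hence
\[
\min_{B_\varepsilon}K_D\ge cD/2-\log2.
\]
By Lemma~\ref{lem:post} with $P^\circ=P_{\theta_1,D}$, it remains to prove
that $K_D(\theta_1)=o(D)$.

Put $x=F_{\alpha_1,0}^{-1}(U)$ and $f=g^{-1}(x)$. The map
$g^{-1}\circ F_{\alpha_1,0}^{-1}\circ\Phi$ is Lipschitz. Indeed, by
\eqref{eq:margin} and Mills' ratio, its continuous derivative tends to
$2^{-1/2}$ at $-\infty$ and to $\min(\alpha_1,1)^{-1/2}$ at $+\infty$. Thus
$\E\|f\|^2_{C^{\nu_1}}<\infty$.

Fix $\eta\in(0,1)$ and set $\eta'=\eta/(4\|x\|_\infty^2)$. For a given path
$x$, let $\pi_D(x)$ be the probability, under $\theta_1$, that
$R\le1+\eta'$ and $|Z_i-f(s_i)|\le\eta'$ for all $i\le D$. On this event
$|1/X^*(s_i)-1/x(s_i)|\le2\eta'$, and so $|X^*(s_i)-x(s_i)|\le\eta$.
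Restricting the latent mixture to this event, and using convexity and data
processing, gives
\begin{equation}\label{eq:klup}
K_D(\theta_1)\le D\eta^2/(2\tau_1^2)+\E\log\{1/\pi_D(x)\}.
\end{equation}
By (F2), $\pi_D(x)$ is bounded below in $D$ for each $x$.

To obtain a dominating function, extend $f$ to a compactly supported
H\"older function and mollify it at the scale $h=cD^{-1/d}$. The result has
$\mathcal W^{\nu_1+d/2}$ norm at most $Ch^{-d/2}\|f\|_{C^{\nu_1}}$, and
differs from $f$ by at most $Ch^{\nu_1}\|f\|_{C^{\nu_1}}$. Correct its
values at the sites with disjoint smooth bumps of diameter $h$. Their sum
has squared norm at most
$Ch^{-2\nu_1}Dh^{2\nu_1}\|f\|^2_{C^{\nu_1}}$. This produces an interpolant
with squared norm at most $CD\|f\|^2_{C^{\nu_1}}$. Since
$\log\|x\|_\infty\le C(1+\|f\|_\infty^2)$, facts (F2) and (F4) give
\[
D^{-1}\log\{1/\pi_D(x)\}\le C_\eta(1+\|f\|^2_{C^{\nu_1}}).
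\]
By dominated convergence the last term in \eqref{eq:klup} is $o(D)$. As
$\eta$ is arbitrary, $K_D(\theta_1)=o(D)$. \qed

\subsection{Proof of Proposition~\ref{prop:gpd}}

Put $\Lambda_{\alpha,\tau}(x)=xf_{\alpha,\tau}(x)/\bar F_{\alpha,\tau}(x)$.
By \eqref{eq:margin},
$\Lambda_{\alpha,0}(x)=\min(\alpha,1)+O(x^{-|\alpha-1|})$ if $\alpha\ne1$,
and the error is $O(1/\log x)$ if $\alpha=1$. Both functions in
\eqref{eq:margin} have logarithmic derivative $O(1/x)$, and
$\P(\tau|\epsilon|>x/2)$ is smaller than any power of $1/x$. Adding the
nugget therefore multiplies each by $1+O(1/x)$, uniformly for
$\tau\le\tau_1$.

With $x=\psi_{\theta_1}(y)$, the chain rule gives
\[
h(y)\{\sigma_1+\xi_1(y-u)\}
=\Lambda_{\alpha_0,\tau_1/\lambda}(x/\lambda)\big/\Lambda_{\alpha_1,\tau_1}(x).
\]
For either choice of $\lambda$, the number $x_{\theta_1}/\lambda$ is the
$p$-quantile of some $F_{\alpha,\tau}$. Since
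$\bar F_{\alpha,\tau}(z)\ge1/(2z)$ for $z\ge1$, we have
$x\ge x/\lambda\ge1/\{2(1-p)\}$ when $p\ge1/2$. Both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:wrong}}

Let $Q_D$ be the law of one censored replicate of \eqref{eq:wrong}, and put
$K_D(\theta)=\KL(Q_D,P_{\theta,D})$. Let $W$ denote a standard Pareto
variable. Take $P^\circ$ to be the law of $D$ independent censored copies
of $H_{\theta_1}(W+\tau_1\epsilon)$. Conditioning on $R$ gives
\[
\KL(Q_D,P^\circ)\le D\,\E\log(\lambda R)-\tfrac12\log|\Sigma|<\infty.
\]
Together with \eqref{eq:poly}, this verifies the assumptions of
Lemma~\ref{lem:post}.

The laws $Q_D$ and $P_{\theta_1,D}$ differ only in the distribution of the
random scale. By data processing, for every $D$,
\begin{equation}\label{eq:klconst}
K_D(\theta_1)\le\log(\alpha_0/\alpha_1)+\alpha_1/\alpha_0-1
+\alpha_1\log\lambda.
\end{equation}
Write $Q_\infty$ and $P_{\theta,\infty}$ for the laws on the whole sequence
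of sites. We claim that
\begin{equation}\label{eq:claim}
Q_\infty\ll P_{\theta,\infty}\quad\Longrightarrow\quad\delta=\delta_1.
\end{equation}
Given the claim, (F5) shows that $K_D(\theta)$ increases to infinity at
each $\theta\in B_\varepsilon$. The functions $K_D$ are continuous and
$B_\varepsilon$ is compact, so $\min_{B_\varepsilon}K_D\to\infty$. It
eventually exceeds the bound in \eqref{eq:klconst}, and
Lemma~\ref{lem:post} proves the theorem.

To prove \eqref{eq:claim}, assume that $Q_\infty\ll P_{\theta,\infty}$.
Every almost sure property of $P_{\theta,\infty}$ then also holds under
$Q_\infty$. Three cases cover the designs in the theorem.

\emph{The sites are bounded and $\tau>0$.} Take a subsequence converging to
a point $s$. Under $P_{\theta,\infty}$, the empirical survival function
along it converges almost surely to
\[
1-\Phi[\{\psi_\theta(y)-x\}/\tau],\qquad y>u,
\]
with $x=X^*(s)$. Under $Q_\infty$ the limit has the same form with
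$\theta_1$. Some limit must have both forms, and Lemma~\ref{lem:id}
applies.

\emph{The sites are unbounded.} Take a separated subsequence. By
\eqref{eq:var}, the empirical survival function converges almost surely
along square sample sizes. Under $P_{\theta,\infty}$ its limit is
$\P\{rW+\tau\epsilon>\psi_\theta(y)\}$ at $r=R$. Hence, for almost every
$r_1>\lambda$, there is an $r\ge1$ with
\begin{equation}\label{eq:hist}
\P\{rW+\tau\epsilon>\psi_\theta(y)\}
=\P\{r_1W+\tau_1\epsilon>\psi_{\theta_1}(y)\},\qquad y>u.
\end{equation}
Without a nugget, this says that $\psi_\theta=(r/r_1)\psi_{\theta_1}$ for
large $y$, and Lemma~\ref{lem:id} applies.

With a nugget, put $A=r/\tau$ and $A_1=r_1/\tau_1$, and let $G_A$ be the
distribution function of $AW+\epsilon$. The function
$\zeta=G_A^{-1}\circ G_{A_1}$ is real analytic on $\RR$. By \eqref{eq:hist}
it maps $\psi_{\theta_1}(y)/\tau_1$ to $\psi_\theta(y)/\tau$, so it is the
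same function for every admissible $r_1$. As $z\to\infty$,
$1-G_A(z)\sim A/z$, which gives $\zeta(z)/z\to A/A_1$. For every $\eta>0$,
\[
\P(AW\le A+\eta)\,\Phi(z-A-\eta)\le G_A(z)\le\Phi(z-A).
\]
So $\Phi^{-1}\{G_A(z)\}=z-A+o(1)$ and $\zeta(z)-z\to A-A_1$ as
$z\to-\infty$. Both $A/A_1$ and $A-A_1$ are thus constant while $A_1$
varies, which forces $A=A_1$. Then
$\psi_\theta/\tau=\psi_{\theta_1}/\tau_1$, and Lemma~\ref{lem:id} applies.

\emph{The sites are dense in a ball and $\tau=0$.} With positive
$Q_\infty$-probability, $r_1=\lambda R$ exceeds $x_{\theta_1}$, and nothing
is censored. By absolute continuity and continuity of the paths, some such
realization satisfies
\[
\psi_{\theta_1}(Y)=r_1g(\tilde Z),\qquad\psi_\theta(Y)=r\,g(Z)
\]
on a segment in the ball, where $\tilde Z$ is non-constant and both paths
satisfy Lemma~\ref{lem:qv} with a common $k$. The function
$\Psi=\psi_\theta\circ H_{\theta_1}$ is analytic with positive derivative
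on $(x_{\theta_1},\infty)$, and $Z=\zeta(\tilde Z)$ for
$\zeta(z)=g^{-1}[\Psi\{r_1g(z)\}/r]$. Computing the limit of
$V_n(Z;v)/V_n(Z;1)$ from each path shows that $\zeta'$ is constant on the
range of $\tilde Z$. By analyticity, there are $\kappa>0$ and $\kappa'$
with
\[
\Psi\{r_1g(z)\}=r\,g(\kappa z+\kappa'),\qquad z\in\RR.
\]
As $z\to-\infty$, $g(z)-1\sim\Phi(z)$. It follows that $\Psi(r_1)=r$ and
\[
\Phi(\kappa z+\kappa')/\Phi(z)\to r_1\Psi'(r_1)/r\in(0,\infty).
\]
This forces $\kappa=1$ and $\kappa'=0$. Therefore
$\psi_\theta=(r/r_1)\psi_{\theta_1}$ for large $y$, and Lemma~\ref{lem:id}
applies once more. \qed

\end{document}
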